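# Optimal efficiency of derivative-free methods for every sparsity pattern, up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a nonlinear system can be solved from residual values when one knows which unknowns occur in each equation. With every structurally nonsingular sparsity pattern we associate an integer $\nu$, computable in polynomial time. For regular roots of systems with Lipschitz Jacobian, in exact arithmetic, the best local R-order $\tau$ per residual evaluation satisfies $1/(10\nu)\le\ln\tau\le\ln(4\nu+1)/\nu$. The first inequality comes from a new quasi-Newton algorithm. The second holds for all methods, including randomized methods with unlimited memory. Hence a family of patterns admits an order bounded away from one exactly when $\nu$ is bounded on it. We also give patterns on which an iteration of order $3/2$ costs $4q$ evaluations, although solving one Newton equation to arbitrary accuracy requires at least $q(q-1)$ Jacobian-vector products.

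**Keywords:** Sparse nonlinear equations, derivative-free methods, quasi-Newton methods, order of convergence, lower bounds

**Mathematics Subject Classification:** 65H10, 65Y20, 90C53

## 1. Introduction

We are concerned with the system

$$g(x)=0,\qquad g=(g_1,\dots,g_n):\mathbb R^n\to\mathbb R^n, \tag{1}$$

in which $g_i$ depends only on the unknowns in a known set $S_i\subseteq[n]=\{1,\dots,n\}$. We call $S=(S_1,\dots,S_n)$ the *pattern* and assume that some matrix with this pattern is nonsingular. The only access to (1) is the evaluation of the vector $g$ at chosen points.

Mohammad, Awwal, Abubakar and Ben Musa [15] treat such systems with a diagonal secant approximation of the Jacobian. They prove R-linear convergence under the hypothesis that this approximation is accurate along the search directions, and they ask for approximations that make better use of the structure. This raises a basic question: how much speed can a given structure buy?

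The classical answers go through estimating the Jacobian. It can be recovered from one difference per group of columns [8], or from as many differences as there are entries in its longest row [17]. Sparse and partitioned updates [11,19], column corrections [13] and row-wise interpolation [7] spread this work over the iterations. Recent papers bound the number of matrix-vector products needed to approximate a sparse matrix [1,16] or to solve a general linear system [9]. Efficiency for unstructured equations is studied in [4,5,18]. To our knowledge, the orders proved for general patterns depend on the longest row or on the number of column groups, and they tend to one when a single row becomes long.

To make the question precise, let a *method* be any measurable rule, possibly randomized, that chooses evaluation points $\hat x_0=x_0,\hat x_1,\dots$ from $S$, $x_0$ and the earlier values of $g$. Put $\mathrm{err}_N=\min_{j\le N}\|\hat x_j-x^*\|$. The method has *order at least* $\tau$ if

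$$\liminf_{N\to\infty}\big(\ln^+(1/\mathrm{err}_N)\big)^{1/N}\ge\tau\quad\text{almost surely}$$

whenever $g$ has pattern $S$, its Jacobian is Lipschitz near a root $x^*$ and nonsingular at $x^*$, and $x_0$ is close enough to $x^*$. The *optimal efficiency* $E(S)$ is the supremum of $\ln\tau$ over all methods. Arithmetic is exact and only evaluations are counted.

In this paper we define a combinatorial parameter $\nu(S)$ and prove that

$$\frac1{10\,\nu(S)}\le E(S)\le\frac{\ln(4\nu(S)+1)}{\nu(S)}\qquad\text{for every pattern } S. \tag{2}$$

The logarithm is necessary for dense patterns. The parameter can stay bounded in the presence of full rows, and it is unbounded on trees.

The algorithm behind (2) improves each row of its matrix only on a subspace of dimension at most $\nu$. These subspaces depend on the unknown Jacobian through as many as $\nu$ successive levels. Treating the levels in turn would cost about $\nu^2$ evaluations. We correct all of them together, with quadratically small error, in $O(\nu)$ evaluations. Two general ideas used for this are old: separating terms by powers of a small parameter, as in approximate bilinear algorithms [2], and refining an auxiliary linear object along with the iterate, as in Ulm's method [20].

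Section 2 introduces the parameter and the algorithm. Section 3 proves both sides of (2). Section 4 gives examples and a comparison with Newton steps, and Section 5 concludes. We write $u^i$ for a component of a vector, $A^i$ for a row of a matrix, and $A^R$ for the rows indexed by $R$. We regard $\mathbb R^W$ as a coordinate subspace of $\mathbb R^n$, with projection $u\mapsto u|_W$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c,C$ and those in $O(\cdot)$ may depend on the pattern and the system, but not on iteration counters or tolerances.

## 2. Preliminaries and Algorithm

For $R\subseteq[n]$ let $S(R)=\bigcup_{j\in R}S_j$. For $i\notin U\subseteq[n]$ define

$$d_i(U)=\min_{R\subseteq U}\big(|S_i\cup S(R)|-|R|\big). \tag{3}$$

This counts the degrees of freedom left in equation $i$ once the equations in $U$ are imposed. By Hall's theorem $d_i(U)\ge1$.

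A pattern is *fully indecomposable* if $|S(R)|>|R|$ for all nonempty proper subsets $R$. Permuting equations and unknowns brings any pattern to block lower triangular form with fully indecomposable diagonal blocks. The blocks are unique and can be found in polynomial time [14].

**Definition 2.1.** A *$(p,h)$-layering* is a map $\ell:[n]\to[h]$ such that $d_i(\{j:\ell(j)<\ell(i)\})\le p$ for all $i$. We call $\ell(i)$ the *level* of equation $i$. The number $\nu(S)$ is the least $q\ge1$ such that every diagonal block of $S$ has a $(q,q)$-layering.

**Lemma 2.2.** *Let $U,W\subseteq[n]$. For almost every matrix $A$ with pattern $S$,*

$$\operatorname{rank}A^{-1}[W,U^c]=\min_{R\subseteq U}\big(|W\cup S(R)|-|R|\big).$$

**Proof.** The columns of $A^{-1}$ indexed by $U^c$ span $\ker A^U$, which has dimension $n-|U|$. The vectors of this kernel that vanish on $W$ form a space of dimension $n-|W|-\operatorname{rank}A[U,W^c]$. The required rank is therefore $|W|-|U|+\operatorname{rank}A[U,W^c]$. For almost every $A$ the last rank is the size of a maximum matching. By the König–Ore formula [14] it equals $\min_{R\subseteq U}(|U|-|R|+|S(R)\setminus W|)$. ∎

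In particular, (3) is a matching computation. Given $p$, put

$$T_0=[n],\qquad T_k=\{i\in T_{k-1}:d_i(T_{k-1}^c)>p\}. \tag{4}$$

A $(p,h)$-layering exists exactly when $T_h=\emptyset$. Indeed, $d_i(U)$ is nonincreasing in $U$, so for any such layering $T_k$ contains only levels above $k$. Conversely, one may give level $k$ to $T_{k-1}\setminus T_k$. Thus $\nu(S)$ is computable in polynomial time. For symmetric patterns, (4) is a parallel form of the elimination that defines the $\infty$-admissibility of a graph [10].

For the rest of this section fix a $(p,h)$-layering. Let $d_i\le p$ be the minimum in (3) for $U=\{j:\ell(j)<\ell(i)\}$. Let $R_i$ be a minimizer of largest cardinality, and put $W_i=S_i\cup S(R_i)$.

**Lemma 2.3.** *If $j\in R_i$, then $R_j\subseteq R_i$ and $W_j\subseteq W_i$.*

**Proof.** The function $f(R)=|S(R)|-|R|$ is submodular. Let $X=R_i\cup\{i\}$ and $Y=R_j\cup\{j\}$. Since $X\cap Y=(R_i\cap R_j)\cup\{j\}$, the choice of $R_j$ gives $f(X\cap Y)\ge f(Y)$. Hence $f(X\cup Y)\le f(X)$, so $R_i\cup R_j$ is also a minimizer for $i$. Maximality gives $R_j\subseteq R_i$, and then $W_j\subseteq S(R_i)$. ∎

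Let $\mathcal M$ be the space of matrices whose $i$th row is supported in $W_i$ for all $i$. It contains all matrices with pattern $S$. Fix a nonsingular $J_*\in\mathcal M$, to be used only in the analysis, and let

$$\mathcal N=\{B\in\mathcal M:\|B-J_*\|_F\le1/(6\|J_*^{-1}\|)\}.$$

For nonsingular $B\in\mathcal M$ define

$$V_i(B)=\{u\in\mathbb R^{W_i}:B^{R_i}u=0\},$$

and let $P_i(B)$ be the orthogonal projector onto this space. The rows of $B^{R_i}$ are independent and, by Lemma 2.3, supported in $W_i$. Therefore $\dim V_i(B)=d_i$ and

$$\operatorname{dist}(u,V_i(B))\le\|B^{-1}\|\,\|B^{R_i}u\|\qquad(u\in\mathbb R^{W_i}). \tag{5}$$

We measure the error of an approximation by the matrix $\Delta(A,B)\in\mathcal M$ with rows $(A^i-B^i)P_i(B)$. It can vanish when $A\ne B$. We write $\Pi_l$, $\Pi_{<l}$, $\Pi_{\ge l}$ for the coordinate projectors onto the indicated levels.

**Lemma 2.4.** *Let $A,B\in\mathcal N$, $\Delta=\Delta(A,B)$ and $\tilde A=A-\Delta$.*

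*(a) We have $\|\tilde A^{-1}\|\le C$ and $V_i(\tilde A)=V_i(B)$. Moreover $\tilde AB^{-1}=I+L$, where $\Pi_lL\Pi_{\ge l}=0$ for all $l$.*

*(b) We have $\|P_i(A)-P_i(B)\|\le C\|\Delta\|$ and $\|\Delta(B,A)\|\le C\|\Delta\|$.*

**Proof.** (a) Row $i$ of $\tilde A-B$ is $(A^i-B^i)(I-P_i(B))$. Hence $\|\tilde A-B\|_F\le\|A-B\|_F$, which gives $\|\tilde A-J_*\|\le1/(2\|J_*^{-1}\|)$. Also, $\tilde A^i$ and $B^i$ agree on $V_i(B)$.

If $u\in V_i(B)$ and $j\in R_i$, then $u|_{W_j}\in V_j(B)$ by Lemma 2.3, so $\tilde A^ju=B^ju=0$. Thus $V_i(B)\subseteq V_i(\tilde A)$, and the dimensions are equal. If $y=\Pi_{\ge\ell(i)}y$, then $(B^{-1}y)|_{W_i}\in V_i(B)$, so $\tilde A^iB^{-1}y=y^i$. This is the statement about $L$.

(b) For $u\in V_i(B)$, part (a) gives $A^{R_i}u=\Delta^{R_i}u$. By (5), $\operatorname{dist}(u,V_i(A))\le C\|\Delta\|\|u\|$. The two spaces have equal dimension, so the bound on the projectors follows. Finally, row $i$ of $\Delta(B,A)$ is $-\Delta^i+(B^i-A^i)(P_i(A)-P_i(B))$. ∎

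The next lemma provides $p$ directions that test all the spaces $V_i(B)$ at once. Let

$$G_i(B)y=(B^{-1}\Pi_{\ge\ell(i)}y)|_{W_i}\in V_i(B).$$

Let $\sigma(B)$ be the minimum of $1$ and the $d_i$th singular values of the maps $G_i(B)$, $i\in[n]$.

**Lemma 2.5.** *(a) On any Frobenius ball of radius $\theta\le1$ contained in $\mathcal N$, the maximum of $\sigma$ is at least $c\theta^a$, where $a$ depends only on the layered pattern.*

*(b) Let $\sigma=\sigma(B)>0$ and $0<\varepsilon<1$. One can construct an $n\times p$ matrix $\Xi=\Xi(B,\varepsilon)$ with $\|\Xi\|\le1$ and the following property. For every $i$ and every $u\in V_i(B)$ with $\|u\|\le1$ there is $\alpha\in\mathbb R^p$ such that*

$$G_i(B)\Xi\alpha=u,\qquad\|\alpha\|\le C\varepsilon^{-h}/\sigma,\qquad\|\Pi_{<\ell(i)}\Xi\alpha\|\le C\varepsilon/\sigma. \tag{6}$$

**Proof.** (a) For each $i$ take the sum of squares of the $d_i\times d_i$ minors of $(\det B)G_i(B)$, and let $\Phi(B)$ be the product of these sums. This is a polynomial on $\mathcal M$, nonzero by Lemma 2.2, and $\Phi\le C\sigma^2$ on $\mathcal N$. The top-degree part of $X\mapsto\Phi(B+\theta X)$ is $\theta^{\deg\Phi}$ times that of $\Phi$. By equivalence of norms on polynomials, its maximum over $\|X\|_F\le1$ is at least $c\theta^{\deg\Phi}$.

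(b) Let $D=\operatorname{diag}(\varepsilon^{h-\ell(j)})$. The $d_i$th singular value of $G_i(B)D$ is at least $\sigma\varepsilon^{h-\ell(i)}$. Let the columns of $O_i$ be an orthonormal basis of its row space. Among $n\times p$ matrices with $\|\Omega\|\le1$, choose $\Omega$ to maximize the least of the $d_i$th singular values of $O_i^T\Omega$.

Since $d_i\le p$, this maximum is positive for every tuple $(O_i)$. It is continuous in the tuple, so by compactness it is at least $c$. Put $\Xi=D\Omega$. Then $G_i(B)\Xi\alpha=u$ has a solution with $\|\alpha\|\le C\varepsilon^{\ell(i)-h}/\sigma$. Since $\|\Pi_{<\ell(i)}D\|\le\varepsilon^{h-\ell(i)+1}$, (6) follows. ∎

Forward substitution with $I+L$ takes $h-1$ products for one right-hand side. Several right-hand sides can share these products.

**Lemma 2.6.** *Suppose $\|L\|\le C$ and $\Pi_lL\Pi_{\ge l}=0$ for all $l$. Let $w_1,\dots,w_m$ be given, $0<\mu<1$ and $\beta=(h+1)^{m+h-2}$. From at most $m+h-2$ adaptively chosen products $Lv$, each known with error $O(\mu^\beta\|v\|)$, one can compute every $y_s=(I+L)^{-1}w_s$ with error $O(\mu\|w_s\|)$.*

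**Proof.** Scale the nonzero $w_s$ to unit length. Put $t_0=\mu^\beta$ and $t_k=t_{k-1}^{1/(h+1)}$, so that $t_{m+h-2}=\mu$. We build approximations $\hat y_s$ level by level, starting from the exact values $\Pi_1\hat y_s=\Pi_1w_s$.

Before step $k$, assume that all blocks $\Pi_l\hat y_s$ with $s+l\le k+1$ have error $O(t_{k-1})$. Call $(s,l)$ *active* if $s+l=k+2$, $1\le s\le m$ and $2\le l\le h$. With $t=t_k$, obtain an approximation $r$ of $Lv$ for

$$v=\sum_{(s,l)\text{ active}}t^{-l}\,\Pi_{<l}\hat y_s .$$

For each active pair set

$$\Pi_l\hat y_s=\Pi_lw_s-t^l\,\Pi_l\Big(r-\sum_{(s',l')\text{ active},\ l'>l}t^{-l'}(w_{s'}-\hat y_{s'})\Big).$$

Only known blocks occur on the right. For $l'\ge l$ we have $\Pi_lL\Pi_{<l'}y_{s'}=\Pi_l(w_{s'}-y_{s'})$. So, with exact data, the terms with $l'>l$ cancel and the term with $l'=l$ gives $\Pi_ly_s$. The terms with $l'<l$ contribute $O(t)$. The errors in $r$ and in the known blocks contribute $O(t^{-h}t_{k-1})=O(t)$. This completes the induction. ∎

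The matrix is updated by a regularized least-change secant formula:

$$\mathcal U_\lambda(B,Z,Y)=\arg\min_{X\in\mathcal M}\ \|XZ-Y\|_F^2+\lambda^2\|X-B\|_F^2 .$$

**Lemma 2.7.** *Let $A,B\in\mathcal N$, $0<\lambda\le1$ and $\|Y-AZ\|=O(\lambda^2)$. Then $X=\mathcal U_\lambda(B,Z,Y)$ satisfies $\|X-A\|_F\le\|B-A\|_F+C\lambda$ and $\|(X-A)Z\|\le C\lambda$.*

**Proof.** Let $T$ be the map $X\mapsto XZ$ on $\mathcal M$. The normal equations give

$$X-A=(\lambda^2+T^*T)^{-1}\big(\lambda^2(B-A)+T^*(Y-AZ)\big).$$

Both bounds follow from the singular value decomposition of $T$ and the inequality $s/(\lambda^2+s^2)\le1/(2\lambda)$. ∎

**Algorithm 1: Layered quasi-Newton algorithm**

**Input:** A $(p,h)$-layering and a point $x_0$ with $0<\theta_0:=\|g(x_0)\|<1$. Let $B_0$ be the forward-difference Jacobian at $x_0$ with step $\theta_0$, restricted to the pattern. Set $\beta=(h+1)^{p+h-1}$ and $k=0$.

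**Step 1:** Evaluate $g(x_k)$. Choose $B\in\mathcal M$ to maximize $\sigma=\sigma(B)$ subject to $\|B-B_k\|_F\le\theta_k$. Set

$$\varepsilon_2=\sigma\theta_k,\qquad\mu=\varepsilon_2^{h+1},\qquad\varepsilon_1=\sigma\mu^\beta,\qquad\lambda=\varepsilon_1^{h+1}.$$

Let $\Xi_j=\Xi(B,\varepsilon_j)$ for $j=1,2$. Define $\mathcal D(0)=0$ and

$$\mathcal D(v)=\lambda^{-2}\|v\|\,\big(g(x_k+\lambda^2v/\|v\|)-g(x_k)\big),$$

applied to matrices column by column.

**Step 2:** Compute $Z_1=B^{-1}\Xi_1$, $Y_1=\mathcal D(Z_1)$ and $\hat\Delta=\Delta(\mathcal U_\lambda(B,Z_1,Y_1),B)$.

**Step 3:** Run the procedure of Lemma 2.6 on the $p$ columns of $\hat\Delta B^{-1}\Xi_2$ and on $g(x_k)$, using $\mathcal D(B^{-1}v)-\hat\Delta B^{-1}v-v$ in place of $Lv$. Call the results $\hat Y$ and $\hat y$.

**Step 4:** Compute $Z_2=B^{-1}(\Xi_2-\hat Y)$ and $Y_2=\mathcal D(Z_2)$. Set

$$x_{k+1}=x_k-B^{-1}\hat y,\qquad B_{k+1}=\mathcal U_\lambda(B,[Z_1,Z_2],[Y_1,Y_2]),\qquad\theta_{k+1}=\theta_k^{3/2}.$$

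Increase $k$ by one and return to Step 1.

**Remark 2.8.** An iteration uses at most $1+p+(p+h-1)+p=3p+h$ evaluations. The $n$ evaluations for $B_0$ are made once and do not affect the order. Ties in the maximizations are broken lexicographically.

## 3. Convergence Results

We first analyze Algorithm 1 and then bound the order of every method.

**Assumption 1.** The map $g$ has pattern $S$ and $g(x^*)=0$. Its Jacobian $J$ exists and is Lipschitz continuous near $x^*$, and $J_*=J(x^*)$ is nonsingular.

Write $e_k=\|x_k-x^*\|$ and $\eta_k=\|\Delta(B_k,J_*)\|$.

**Lemma 3.1.** *Under Assumption 1, if $e_k$, $\theta_k$ and $\|B_k-J_*\|_F$ are small enough, then iteration $k$ is well defined and*

$$\begin{aligned}
\|B_{k+1}-J_*\|_F&\le\|B_k-J_*\|_F+C(e_k+\theta_k),\\
e_{k+1}&\le Ce_k(\eta_k+e_k+\theta_k),\\
\eta_{k+1}&\le C(\eta_k^2+e_k+\theta_k).
\end{aligned} \tag{7}$$

**Proof.** Lemma 2.5(a) gives $\sigma>0$, and $\lambda\le\mu^\beta\le\mu\le\theta_k$. Put $A=J(x_k)$. Let $\Delta,\tilde A,L$ be as in Lemma 2.4, and let $\eta=\|\Delta\|$. The map $\Delta(\cdot,\cdot)$ is Lipschitz in its first argument, and Lemma 2.4(b) allows the arguments to be exchanged. Hence

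$$\eta\le C(\eta_k+e_k+\theta_k). \tag{8}$$

Also $\mathcal D(v)=Av+O(\lambda^2\|v\|)$.

Let $F\in\mathcal M$ satisfy $\|F\|\le C$ and $\|FZ_1\|\le C\lambda$. For a unit vector $u\in V_i(B)$, take $\alpha$ from (6) for $\Xi_1$. Then

$$F^iu=F^iZ_1\alpha-F^iB^{-1}\Pi_{<\ell(i)}\Xi_1\alpha=O(\lambda\varepsilon_1^{-h}/\sigma+\varepsilon_1/\sigma),$$

and so

$$\|F^iP_i(B)\|\le C\mu^\beta. \tag{9}$$

By Lemma 2.7 this applies to $F=\mathcal U_\lambda(B,Z_1,Y_1)-A$ and yields $\|\hat\Delta-\Delta\|\le C\mu^\beta$. The products in Step 3 therefore have the accuracy required in Lemma 2.6. Since $\tilde A^{-1}=B^{-1}(I+L)^{-1}$, we obtain

$$x_{k+1}=x_k-\tilde A^{-1}g(x_k)+O(\mu e_k),\qquad Z_2=H\Xi_2+O(\mu), \tag{10}$$

where $H=(I-\tilde A^{-1}\Delta)B^{-1}$. As $\|\tilde A-A\|=\eta$, the second line of (7) follows from (8) and (10). The matrix $Z_2$ is bounded, so Lemma 2.7 gives the first line. It also shows that $F=B_{k+1}-A$ satisfies (9) and $\|FZ_2\|\le C\lambda$.

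It remains to estimate this $F$ on the spaces $V_i(A)$. Let $u\in V_i(A)$ be a unit vector and $u_0=P_i(B)u$. Lemma 2.4(b) gives $\|u-u_0\|\le C\eta$. Take $\alpha$ from (6) for $\Xi_2$ and $u_0$, and note that $\mu\|\alpha\|\le C\theta_k$. Put

$$y=\Pi_{\ge\ell(i)}\Xi_2\alpha,\qquad w=(Hy)|_{W_i}.$$

For $j\in R_i$, the rows $\tilde A^j$ and $\Delta^j$ are supported in $W_i$, and $((I+L)y)^j=0$. Since $(B^{-1}y)|_{W_i}=u_0$, we get $\tilde A^jw=-\Delta^ju_0$. On the other hand, $A^ju=0$ gives $\tilde A^ju=-\Delta^ju$. Thus

$$\|\tilde A^{R_i}(u-w)\|\le C\eta^2 .$$

By (5) and Lemma 2.4(a), $u=w+v+O(\eta^2)$ with $v\in V_i(B)$ and $\|v\|\le C(1+\|\alpha\|)$. Now (9) gives $F^iv=O(\theta_k)$. From (6) and (10),

$$F^iw=F^iZ_2\alpha+O(\mu\|\alpha\|)-F^iH\Pi_{<\ell(i)}\Xi_2\alpha=O(\theta_k).$$

Therefore $\|\Delta(B_{k+1},A)\|\le C(\eta^2+\theta_k)$. Exchange the arguments, replace $A$ by $J_*$ at a cost $O(e_k)$, and exchange them again. Together with (8), this gives the third line of (7). ∎

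**Theorem 3.2.** *Suppose Assumption 1 holds and $S$ has a $(p,h)$-layering. If $x_0\ne x^*$ is close enough to $x^*$, then Algorithm 1 satisfies*

$$\|x_k-x^*\|\le\|g(x_0)\|^{\frac56(3/2)^k}\qquad(k\ge0).$$

*Consequently $E(S)\ge\ln(3/2)/(3p+h)$.*

**Proof.** Put $s_k=\theta_k^{1/6}$, so that $s_{k+1}=s_k^{3/2}$. We show by induction that $e_k\le s_k^5$ and $\eta_k\le s_k^3$ when $s_0$ is small. Initially $e_0$, $\eta_0$ and $\|B_0-J_*\|_F$ are $O(s_0^6)$. If the claim holds up to $k$, the first line of (7) gives $\|B_k-J_*\|_F\le C\sum_js_j^5$. This is small, so Lemma 3.1 applies and

$$e_{k+1}\le Cs_k^8\le s_{k+1}^5,\qquad\eta_{k+1}\le Cs_k^5\le s_{k+1}^3 .$$

The bound on $E(S)$ follows from Remark 2.8. ∎

**Corollary 3.3.** *Every pattern satisfies $E(S)\ge\ln(3/2)/(4\nu(S))$.*

**Proof.** Run one copy of Algorithm 1 on each diagonal block, with $p=h=\nu(S)$ and the common value $\theta_0=\|g(x_0)\|$. Pad each iteration to exactly $4\nu(S)$ evaluations. Each copy sets its own unknowns, so one evaluation of $g$ serves all copies. A copy starts when the preceding one has completed $k_0$ iterations. We regard its observations as inexact values of its equations with the unknowns of earlier blocks fixed at $x^*$. This reduced system satisfies Assumption 1.

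Errors $O(\lambda^4)$ in these values preserve $\mathcal D(v)=Av+O(\lambda^2\|v\|)$ and add $O(\theta_k^2)$ to $e_{k+1}$. The induction in Theorem 3.2 is unaffected. Likewise, $B_0$ tolerates errors $O(\theta_0^2)$. By Lemma 2.5(a), $\lambda^4\ge c\theta_k^{a'}$ for some $a'\ge2$ that depends only on the pattern and the layerings.

Choose $k_0$ with $\frac56(3/2)^{k_0}\ge a'+1$, and use induction over the blocks. During iteration $k$ of a copy, every earlier copy evaluates within $2\theta_{k+k_0}^{5/6}\le2\theta_k^{a'+1}$ of its part of $x^*$. The same holds with $k=0$ during initialization. The errors are therefore admissible. After $N$ evaluations each copy has completed $N/(4\nu(S))-O(1)$ iterations, which proves the claim. ∎

For the converse we use the inequality of Brudnyi and Ganzburg [6]. If $K$ is a convex body of dimension at most $M$, $K'\subseteq K$ has positive volume, and $f$ is a polynomial of degree at most $d$, then

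$$\sup_K|f|\le(4M|K|/|K'|)^d\sup_{K'}|f|.$$

**Lemma 3.4.** *Let $\gamma$ be uniform in the unit ball of $\mathbb R^M$. Let $K$ be the set of points of the ball consistent with a fixed number of adaptively chosen linear observations of $\gamma$. Let $\Psi=\|f\|/|f_0|$, where $f$ is a polynomial vector of degree at most $d$ determined by the observations, and $c_0\le|f_0|\le C_0$ on the ball, with $c_0>0$. Then*

$$\Pr\big(\Psi(\gamma)<t\sup\nolimits_K\Psi\big)\le Ct^{1/d}\qquad(t>0),$$

*where $C$ depends only on $M,d,c_0,C_0$.*

**Proof.** By induction on the observations, $K$ is a section of the ball by an affine subspace, and the conditional law of $\gamma$ is uniform on $K$. Apply the quoted inequality to $\|f\|^2$, with $K'=\{\Psi<t\sup_K\Psi\}$. ∎

For $A$ with pattern $S$ and $\gamma=(\gamma_1,\dots,\gamma_n)$ with $\gamma_i\in\mathbb R\times\mathbb R^{S_i}$, define the affine map $\Gamma_\gamma$ by

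$$\Gamma_\gamma(u)^i=A^iu+\delta\,\gamma_i\cdot(1,u|_{S_i}).$$

Let $A_\gamma$ be its linear part and $z=z(\gamma)$ its root.

**Lemma 3.5.** *Let $S$ be fully indecomposable and $\nu=\nu(S)$. There is a nonsingular matrix $A_\circ$ with pattern $S$ for which the following holds. Let $A$ be near $A_\circ$, let $\delta>0$ be small, and let $\gamma$ be uniform in the unit ball. If an algorithm adaptively evaluates $\Gamma_\gamma$ at $u_1,\dots,u_\nu$, then with probability at least $1-C\delta^c$,*

$$|u_k^j-z^j|\ge\delta^{2\nu}\qquad\text{for all }k\le\nu\text{ and }j\in[n].$$

*The constants do not depend on $A$, $\delta$ or the algorithm.*

**Proof.** Choose $A_\circ$ to attain all the ranks in Lemma 2.2. Full indecomposability and that lemma show that $A_\circ^{-1}$ has no zero entry. The nonzero singular values of all submatrices of $A_\circ^{-1}$ stay bounded below under small perturbations.

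Use (4) with $p=\nu-1$. Then $T_{\nu-1}\ne\emptyset$. Let $s_{i,k}$ be the distance from $(1,z|_{S_i})$ to the span of $(1,u_1|_{S_i}),\dots,(1,u_k|_{S_i})$. Let $\mathcal E_k$ be the event that $\|\gamma\|\le1-\sqrt\delta$ and $s_{i,k}\ge\delta^{2k}$ for all $i\in T_k$. Since $s_{i,0}\ge1$, we have $\Pr(\mathcal E_0)\ge1-C\sqrt\delta$.

Let $1\le k\le\nu$ and suppose $\mathcal E_{k-1}$ holds. Let $K$ be the set of parameters consistent with the first $k-1$ answers. These answers determine $u_1,\dots,u_k$. For $l\in T_{k-1}$ there is a unit vector $f_l$, orthogonal to the first $k-1$ query vectors of row $l$, with $f_l\cdot(1,z|_{S_l})\ge\delta^{2k-2}$.

Take any $\xi\in\mathbb R^{T_{k-1}}$ with $\|\xi\|\le c\delta^{2k-1/2}$, and put $z'=z+A_\gamma^{-1}\xi$. For $l\in T_{k-1}$ replace $\gamma_l$ by

$$\gamma_l-\frac{\xi^l f_l}{\delta\,f_l\cdot(1,z'|_{S_l})}.$$

This changes $\gamma$ by at most $\sqrt\delta$, preserves the earlier answers, and makes $z'$ the root. So every such $z'$ is attained on $K$.

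Since $T_{k-1}\ne\emptyset$ and the entries of $A_\gamma^{-1}$ are bounded away from zero,

$$\sup\nolimits_K|u_k^j-z^j|\ge c\delta^{2k-1/2}\qquad\text{for every }j.$$

If $k<\nu$ and $i\in T_k$, then $d_i(T_{k-1}^c)\ge\nu$. The vectors $(1,z'|_{S_i})$ therefore fill a $\nu$-dimensional ball of radius $c\delta^{2k-1/2}$. Some direction of this ball is orthogonal to the $k$ query vectors, so $\sup_Ks_{i,k}\ge c\delta^{2k-1/2}$.

By Cramer's rule, Lemma 3.4 applies to all these quantities, with $f_0=\det A_\gamma$. Thus the probability that $\mathcal E_{k-1}$ holds and one of them is below $\delta^{2k}$ is at most $C\delta^c$. Summing over $k$ proves the lemma. ∎

**Theorem 3.6.** *Let $S$ be any pattern, $\nu=\nu(S)$, and $r\ge2$ an integer. For every method there is a $C^r$ map $g$ with pattern $S$ and a unique root, whose Jacobian is globally Lipschitz with bounded inverse, such that for almost every $x_0$, almost surely,*

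$$\limsup_{N\to\infty}\big(\ln^+(1/\mathrm{err}_N)\big)^{1/N}\le(2r\nu+1)^{1/\nu}. \tag{11}$$

**Proof.** We may assume that $S$ is fully indecomposable. Otherwise we use a block diagonal map, with the construction below in a block that attains $\nu$ and fixed nonsingular linear maps in the other blocks.

Let $\chi$ be a smooth function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Take a small $\rho_0>0$, and set $\delta_m=\rho_m^r$ and $\rho_{m+1}=\rho_m\delta_m^{2\nu}$. Let $\gamma^{(0)},\gamma^{(1)},\dots$ be independent and uniform in the unit ball. Start from $g^{(0)}(x)=A_\circ x$ and $z_0=0$.

Suppose $g^{(m)}(x)=A_m(x-z_m)$ for $\|x-z_m\|_\infty\le\rho_m$. With $u=(x-z_m)/\rho_m$, define

$$g_i^{(m+1)}(x)=g_i^{(m)}(x)+\rho_m\delta_m\,\gamma_i^{(m)}\cdot(1,u|_{S_i})\prod_{j\in S_i}\chi(u^j).$$

For $\|u\|_\infty\le\frac12$ the new map equals $\rho_m\Gamma_{\gamma^{(m)}}(u)$, with $A=A_m$ and $\delta=\delta_m$. It has a root $z_{m+1}=z_m+O(\rho_m\delta_m)$, so the construction continues.

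The increment has $C^r$ norm $O(\rho_m)$. For small $\rho_0$, all $A_m$ are therefore near $A_\circ$, and the maps converge to a $C^r$ map $g$ whose Jacobian is Lipschitz and uniformly close to $A_\circ$. Its unique root is $x^*=\lim z_m$, and $\|x^*-z_m\|_\infty\le\rho_m/2$.

Fix $x_0$ and the random seed of the method. The sets

$$X_m=\{x:|x^j-z_m^j|<\rho_m\text{ for some }j\}$$

decrease with $m$, and $g=g^{(m)}$ outside $X_m$. Let $t_m\le\infty$ be the index of the first evaluation point in $X_m$.

Condition on $\gamma^{(0)},\dots,\gamma^{(m-1)}$. This determines $t_m$ and, if it is finite, the run up to the choice of $\hat x_{t_m}$. Continue the run on $g^{(m+1)}$. Each value of this map can be computed from one value of $\Gamma_{\gamma^{(m)}}$. By Lemma 3.5, with probability at least $1-C\delta_m^c$, the points $\hat x_{t_m},\dots,\hat x_{t_m+\nu-1}$ all avoid $X_{m+1}$. In that case they are also the points of the run on $g$, so $t_{m+1}\ge t_m+\nu$.

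By the Borel–Cantelli lemma, almost surely $t_m-m\nu$ is bounded below. For $N<t_m$ we have $\mathrm{err}_N\ge\rho_m/2$, and $\ln(1/\rho_m)=(2r\nu+1)^m\ln(1/\rho_0)$. This proves (11) almost surely for each $x_0$ and each seed. Fubini's theorem gives a single map $g$ as claimed. ∎

**Theorem 3.7.** *Every structurally nonsingular pattern satisfies (2). In particular, $E$ is bounded away from zero on a family of patterns if and only if $\nu$ is bounded on that family.*

**Proof.** Combine Corollary 3.3, the inequality $\ln(3/2)>2/5$, and Theorem 3.6 with $r=2$. ∎

## 4. Examples and Comparison with Newton Steps

*Dense systems.* Here $\nu=n$. Shamanskii's method, which reuses a difference Jacobian for $n$ steps, has order $n+1$ for $2n$ evaluations [4]. Thus $E\ge\ln(n+1)/(2n)$, and the logarithm in (2) cannot be removed.

*Bordered systems.* Consider diagonal blocks of size at most $b$, bordered by $s$ full rows and columns. Placing the full rows on level two gives a $(b+s,2)$-layering. The order is bounded away from one in terms of $b+s$, although recovering the Jacobian takes $n$ differences.

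*Small treewidth.* Suppose $i\in S_i$ for all $i$, and the graph with edges $\{i,j\}$, $j\in S_i\setminus\{i\}$, has treewidth $w$. It has a rooted tree decomposition of depth $O(\log n)$ with bags of size at most $3w+3$ [3]. Assign each vertex to its highest bag and number the levels from the bottom. In (3), take for $R$ the vertices assigned to proper descendants of the bag of $i$. Then $S_i\cup S(R)$ lies in the union of $R$ and that bag. Theorem 3.2 gives $E\ge c/(w+\log n)$ with an absolute constant $c$.

*Trees.* Let $S_i$ consist of $i$ and its neighbours in the complete $q$-ary tree with $q+1$ levels. An internal vertex has $d_i(U)\ge q+1$ as long as none of its children is in $U$. So (4) with $p=q$ removes at most one level in each round, and $\nu>q$. Hence no order greater than one is attainable on all trees.

Jacobian-free Newton methods [12] solve each Newton equation from products with the current Jacobian. The last theorem shows that solving this equation to arbitrary accuracy can cost much more than a whole iteration of Algorithm 1.

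**Theorem 4.1.** *For every $q\ge2$ there are a pattern with a $(q,q)$-layering, a nonsingular matrix $A_\circ$ with this pattern, and a vector $b$ with the following property. For each small $\delta>0$ there are $t>0$ and a random matrix $A$ with this pattern, $\|A-A_\circ\|\le\delta$, such that every algorithm using fewer than $q(q-1)$ exact products $v\mapsto Av$ misses $A^{-1}b$ by at least $t$ with probability at least $1/2$.*

On the same pattern, an iteration of Algorithm 1 costs at most $4q$ evaluations.

**Proof.** Put $p=q-1$ and $h=q$. Take a rooted tree with $h$ levels, the leaves being on level one. Each node has $p$ unknowns and $p$ equations. Each internal node has $p$ groups of $h$ children. The equations of a node $v$ involve its own unknowns, those of its children and, if $v$ belongs to group $j$, the $j$th unknown of its parent. Taking for $R$ the equations of all proper descendants shows that the levels form a $(p+1,h)$-layering.

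Let $\mathbf e=(1,0,\dots,0)^T\in\mathbb R^p$. The coefficient vector of the parent's unknown is $-\mathbf e$. The coefficients of the unknowns of $v$ and its children form the matrix $C_v=(I,0)+\delta\gamma_v$, where $\gamma=(\gamma_v)$ is uniform in the unit ball. The matrix $A_\circ$ corresponds to $\gamma=0$ and is unit triangular. The vector $b$ equals $\mathbf e$ at the root and zero elsewhere.

Let $y_v$ be the part at $v$ of the solution of the subtree system with right-hand side $\mathbf e$ at $v$. Let $m_j\in\mathbb R^{ph}$ list the vectors $y_{v'}$ of the children in group $j$, and put $M_vu=(u,u^1m_1,\dots,u^pm_p)$. At a leaf put $M_v=I$. Then $C_vM_vy_v=\mathbf e$ and $y_v=\mathbf e+O(\delta)$. Let $Q_{v,k}$ be the orthogonal projector onto the complement of the span of the first $k$ queries, restricted to the unknowns of $v$ and its children.

Fix $\delta$. Call a random variable $X\ge0$ *nondegenerate* if $\Pr(X<t)\to0$ as $t\to0$, uniformly over algorithms. Finite products and minima of such variables are nondegenerate. By Lemma 3.4, $\Psi(\gamma)$ is nondegenerate whenever $\sup_K\Psi$ is. We also use the following fact.

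$(*)$ If $\|Q_{v,k}M_vy_v\|$ is nondegenerate, then $y_v$ can be moved throughout a ball of nondegenerate radius by changing only $\gamma_v$ and preserving the first $k$ answers.

Indeed, to move $y_v$ to $y$, add $(\mathbf e-C_vM_vy)w^T/\|w\|^2$ to $C_v$, where $w=Q_{v,k}M_vy$. This keeps $\gamma$ in the unit ball if $\|y-y_v\|\le c\delta(1-\|\gamma\|)\|Q_{v,k}M_vy_v\|$. With a smaller $c$, the moves can be made independently at all nodes of one level.

We prove by induction on the level $l$ of $v$ that $\|Q_{v,k}M_vy_v\|$ is nondegenerate for $k_0\le k<k_0+p$, where $k_0=(l-1)p$.

First, the least singular value $s$ of $Q_{v,k_0}M_v$ is nondegenerate. For a leaf, $s=1$. Otherwise apply $(*)$ to the children after $k_0-1$ answers. Each $m_j$ can then be moved in a ball of dimension $ph>k_0$. Its distance $s_j$ from the span of the first $k_0$ queries, restricted to group $j$, is therefore nondegenerate. Since $\|Q_{v,k_0}M_vu\|^2\ge\sum_j(u^j)^2s_j^2$, we get $s\ge\min_js_j$. This proves the claim for $k=k_0$.

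For $k_0<k<k_0+p$, the projector $Q_{v,k_0}-Q_{v,k}$ has rank less than $p$, so $\|Q_{v,k}M_v\|\ge s$. Apply $(*)$ after $k-1$ answers. The move changes neither $M_v$ nor $Q_{v,k}$, so the supremum of $\|Q_{v,k}M_vy_v\|$ is at least $s$ times a nondegenerate radius. Lemma 3.4 gives the claim for $k$.

At the root, after $hp-1$ answers, $(*)$ and Lemma 3.4 show that the distance between $y_v$ and the corresponding part of the output is nondegenerate. Since $y_v$ is a part of $A^{-1}b$, the theorem follows. ∎

## 5. Conclusions

For systems with a Lipschitz Jacobian and a regular root, one matching-based parameter determines the optimal local efficiency of every sparsity pattern up to a logarithmic factor. The algorithm that gives the lower estimate carries its matrix from one iteration to the next. Theorem 4.1 shows that the same count of evaluations cannot in general be reached by solving each Newton equation from scratch.

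The results concern asymptotic order in exact arithmetic. The radius of convergence may depend on $n$, and the difference steps in Algorithm 1 are far too small for fixed precision, so we make no claim about its practical performance. It remains open to determine $E(S)$ within a constant factor for each pattern, and to find how much of this efficiency a numerically stable method can keep.

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

[2] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87–97, 1980.

[3] H. L. Bodlaender. NC-algorithms for graphs with small treewidth. In *Graph-Theoretic Concepts in Computer Science*, LNCS 344, pages 1–10. Springer, 1989.

[4] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM Journal on Numerical Analysis*, 10:327–344, 1973.

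[5] R. P. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numerische Mathematik*, 20:327–341, 1973.

[6] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[7] J. Carlsson and J. R. Cary. The hypersecant Jacobian approximation for quasi-Newton solves of sparse nonlinear systems. arXiv:0905.1054, 2009.

[8] A. R. Curtis, M. J. D. Powell, and J. K. Reid. On the estimation of sparse Jacobian matrices. *Journal of the Institute of Mathematics and its Applications*, 13:117–119, 1974.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] Z. Dvořák. A stronger structure theorem for excluded topological minors. arXiv:1209.0129, 2012.

[11] A. Griewank and Ph. L. Toint. Local convergence analysis for partitioned quasi-Newton updates. *Numerische Mathematik*, 39:429–448, 1982.

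[12] D. A. Knoll and D. E. Keyes. Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *Journal of Computational Physics*, 193:357–397, 2004.

[13] G. Li. Successive column correction algorithms for solving sparse nonlinear systems of equations. *Mathematical Programming*, 43:187–207, 1989.

[14] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[15] H. Mohammad, A. M. Awwal, A. B. Abubakar, and A. S. Ben Musa. On the derivative-free quasi-Newton-type algorithm for separable systems of nonlinear equations. *RAIRO Operations Research*, 55:3293–3316, 2021.

[16] C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

[17] G. N. Newsam and J. D. Ramsdell. Estimation of sparse Jacobian matrices. *SIAM Journal on Algebraic and Discrete Methods*, 4:404–418, 1983.

[18] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

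[19] L. K. Schubert. Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian. *Mathematics of Computation*, 24:27–30, 1970.

[20] S. Ulm. On iterative methods with successive approximation of the inverse operator (in Russian). *Izvestiya Akademii Nauk Estonskoi SSR*, 16:403–411, 1967.
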